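# Exponential Lower Bounds for Deterministic Derivative-Free Optimization with Continuous Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free algorithms based on non-commutative maps are deterministic, and their evaluation points depend continuously on the measured function values. It is shown that every algorithm with these two properties needs, in the worst case, exponentially many evaluations in the dimension $n$ to minimize a Lipschitz convex function to fixed accuracy, if no bound on the curvature is given. A polynomial number of evaluations requires $\Omega(n)$ comparisons or random bits. At fixed accuracy, $\mathcal O(n)$ random bits or $\mathcal O(n\log n)$ comparisons suffice.

## 1 INTRODUCTION

Many optimization problems in control have to be solved from measurements of the objective alone. Extremum seeking does this by feeding the measured value into a dynamical system whose averaged motion is a gradient flow [3]. Feiling, Zeller and Ebenbauer [1] obtained discrete-time algorithms of this kind by composing non-commutative maps. Their algorithms need no randomization, and they never branch on a comparison of function values. Convergence is proved in [1] for $C^2$ objectives, and the algorithms are reported to apply to non-differentiable objectives as well. The paper closes by asking for more efficient switching rules, more general maps, and convergence rates. For smooth objectives, large families of rules and maps were then constructed in [2]. Nonsmooth extremum seeking is studied in [4], [5], [6], where [5] uses random directions.

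This raises the question whether some choice of maps, switching rule and filters makes the deterministic approach efficient on nonsmooth convex problems. Known complexity results suggest a positive answer. Randomized methods reach accuracy $\eta$ with $\mathcal O(n/\eta^2)$ evaluations [8], see also [7]. Deterministic methods are polynomial too [9], and $\mathcal O(n^2\log n\log(1/\eta))$ evaluations suffice [10]. The strongest deterministic lower bound known to us is Kerger's recent near-quadratic one [11]. Superpolynomial lower bounds are known if the objective is non-convex [12] or its values are corrupted [13]. We are not aware of one for convex objectives with exact values.

We show that the answer is nevertheless negative, and that the obstacle is the continuity of the maps. Our contributions are the following.

Firstly, every deterministic algorithm with continuous maps needs $2^{\Omega(n)}$ evaluations on some Lipschitz convex function before it improves on its initial point at all. Memory, time-varying gains and unlimited computation are allowed. At fixed accuracy, exhaustive grid search is therefore optimal in this class, up to the base of the exponential.

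Secondly, the bound persists if $o(n)$ comparisons and random bits are allowed.

Thirdly, every periodic Euler-type scheme with the gradient approximation property has non-optimal periodic orbits on some nonsmooth convex function, already for $n=2$.

Finally, we give upper bounds which show that the first two results are sharp in order, up to a logarithm in the case of comparisons. We also show that the sinusoidal maps of [1] become polynomial under a random switching rule.

The lower bound combines three classical tools: convex partitions with prescribed masses [14], the covering argument of Knaster, Kuratowski and Mazurkiewicz [15], and the use of concentration of measure to hide a direction, as in [13]. Counting the branchings of an algorithm by topological means goes back to Smale [16].

Section 2 describes the algorithms and the idea of the proof. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendix.

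*Notation.* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $e_i$ is the $i$-th unit vector. We write $t_+=\max\{t,0\}$. The subdifferential and the minimal value of a convex function $J$ are $\partial J$ and $J^*$. Throughout, $n\ge2$, $\gamma$ is the centered Gaussian measure on $\mathbb R^n$ with covariance $I/(n-1)$, and
$$N(n,\varepsilon):=\tfrac12\exp\big((n-1)\varepsilon^2/18\big).$$

## 2 MAIN IDEA AND ALGORITHMS

We consider the problem $\min_{x\in\mathbb R^n}J(x)$, where exact values of $J$ can be measured. Unless stated otherwise, coordinates are chosen such that the initial point is $x_0=0$. Two classes of functions are used:

- $\mathcal C$ consists of the convex, 1-Lipschitz functions that have a minimizer $x^*$ with $|x^*|\le1$.
- $\mathcal R_\varepsilon$ consists of the convex, $\varepsilon$-Lipschitz functions of class $C^\infty$. They serve as perturbations.

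### 2.1 Non-Commutative Maps and Continuous Algorithms

The Euler-type algorithms of [1], [2] have the form
$$x_{k+1}=x_k+\sqrt h\,g_k(J(x_k)),\tag{1}$$
with step size $h>0$ and maps $g_k:\mathbb R\to\mathbb R^n$. For example, given $u,u'\in\mathbb R^n$, one may apply the block of four maps
$$\alpha,\ \beta,\ -\alpha,\ -\beta,\qquad \alpha(y)=u\sin y+u'\cos y,\quad \beta(y)=u\cos y-u'\sin y.\tag{2}$$
The coordinate-wise rule of [1] takes $u'=0$ and lets $u$ cycle through $e_1,\dots,e_n$.

A general deterministic algorithm with $m$ evaluations is given by
$$x_k=X_k\big(J(x_0),\dots,J(x_{k-1})\big),\qquad k=1,\dots,m-1.\tag{3}$$
Here every point at which $J$ is measured counts as an iterate.

The maps $X_k$ are continuous for (1) with any sequence of continuous $g_k$, periodic or not. The same holds for the Heun-type schemes of [1], [2], for finite-difference methods with preset step sizes and momentum, and for any discrete-time extremum seeking loop with continuous filters and gain adaptation. Direct search and the localization methods of [9], [10] branch on comparisons, so their maps are not continuous.

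### 2.2 Choosing All Function Values at Once

For data $(z_k,y_k)\in\mathbb R^n\times\mathbb R$, $0\le k<m$, define the closed convex *cells*
$$C_k=\{p\in\mathbb R^n:\ y_l\ge y_k+\langle p,z_l-z_k\rangle\ \text{ for all } l\}.\tag{4}$$
Any choice of slopes $p_k\in C_k$ gives a convex interpolant $\max_k\{y_k+\langle p_k,x-z_k\rangle\}$ of the data. If all cells pass close to a unit vector $v$, the data are thus consistent with a function that decreases steeply in direction $-v$. In high dimension, a set of Gaussian measure $1/m$ passes close to most points unless $m$ is exponentially large. It therefore suffices to produce data for which all cells have measure at least $1/m$.

For fixed points $z_k$, suitable values $y_k$ exist by [14]. The difficulty is that the points react to the values. An adversary who answers one query after the other, without using the maps $X_k$, cannot succeed, since it would also defeat the polynomial method of [10]. We choose all values simultaneously, as a fixed point. This is the only step that uses continuity.

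## 3 MAIN RESULTS

The lower bound needs a single assumption.

**Assumption 1.** The algorithm has the form (3) with continuous maps $X_k:\mathbb R^k\to\mathbb R^n$. ▲

We start with two lemmas, which carry out the steps of Section 2.2. The parameter $c$ in the first one is needed only for periodic schemes.

**Lemma 1.** Let $Q\subset\mathbb R^n$ be nonempty, compact and convex. For $c\in Q$ and $y=(y_0,\dots,y_{m-1})\in\mathbb R^m$, let $z_0=0$ and let $z_k\in\mathbb R^n$, $1\le k<m$, be continuous functions of $(c,y_0,\dots,y_{k-1})$. Let $\Phi:Q\times\mathbb R^m\to Q$ be continuous. Then there exist $c$ and $y$ such that $y_0=0$, $\Phi(c,y)=c$, and
$$\gamma(C_k)\ge 1/m\qquad\text{for all }0\le k<m.\tag{5}$$
▲

**Lemma 2.** Let $\varepsilon>0$ and $m\le N(n,\varepsilon)$. Consider data with $z_0=0$ and $y_0=0$ that satisfy (5), and put $Y_k=y_k+\varepsilon|z_k|/3$. Then $Y_k\ge0$ for all $k$. Moreover, for every $c\in\mathbb R^n$ there exist a unit vector $v$ with $\langle v,c\rangle\le0$ and a function $r\in\mathcal R_\varepsilon$ such that
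$$\langle v,z_k\rangle+r(z_k)=Y_k\qquad\text{for all }0\le k<m.$$
▲

The lemmas are proved in Appendices A.1 and A.2. Together they show that a slope of size one can be hidden from the algorithm by a small convex perturbation.

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon>0$ and $m\le N(n,\varepsilon)$, and let $S:\mathbb R^n\to\mathbb R$ be continuous. Then there exist a unit vector $v$ and $r\in\mathcal R_\varepsilon$ with $r(0)=0$ such that the run on
$$J(x)=S(x)+\langle v,x\rangle+r(x)$$
satisfies $J(x_k)\ge S(x_k)$ for all $k<m$. If the algorithm finally returns a point $\hat x$, which may be any function of the $m$ measured values, one can also achieve $\langle v,\hat x\rangle\ge0$. ▲

*Proof.* Given $y\in\mathbb R^m$, run the algorithm and answer its $k$-th query $z_k$ with
$$S(z_k)+y_k+\varepsilon|z_k|/3 .$$
Then $z_k$ is a continuous function of $y_0,\dots,y_{k-1}$. Lemma 1 with $Q=\{0\}$ gives $y$ with $y_0=0$ and (5). This fixes all queries, all answers, and $\hat x$.

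Now apply Lemma 2 with $c=-\hat x$, or with $c=0$ if no point is returned. The resulting $J$ satisfies $J(z_k)=S(z_k)+Y_k$, which is the answer that was given. By induction, the run on $J$ has $x_k=z_k$ for all $k$. Finally, $Y_k\ge0$ and $r(0)=Y_0=0$. □

**Corollary 1.** Let Assumption 1 hold.

(i) Let $0<\eta<1$ and $m\le N\big(n,\frac{1-\eta}{1+\eta}\big)$. Then there is a radially unbounded $J\in\mathcal C$ with a unique minimizer such that
$$J(x_k)\ge J(x_0)=J^*+\eta\qquad\text{for all }k<m.$$

(ii) Let $0<\varepsilon<1/3$ and $m\le N(n,\varepsilon)$. Then there is an objective
$$J(x)=\tfrac12|x-a|^2+r(x),\qquad r\in\mathcal R_\varepsilon,\tag{6}$$
with $|a|=1$ such that $J(x_k)\ge J(x_0)$ and $|x_k-a|\ge1-2\varepsilon$ for all $k<m$, and $|\hat x-a|\ge1$. Its minimizer lies within distance $\varepsilon$ of $a$. ▲

The proof is given in Appendix A.3. Evaluating $J$ on an $\eta$-net of the unit ball takes at most $(3/\eta)^n$ evaluations. Hence, for each fixed $\eta\in(0,1)$, the complexity of $\mathcal C$ under Assumption 1 is $2^{\Theta(n)}$.

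**Remark 1.** These are worst-case statements: $J$ depends on the algorithm, including its step sizes and initial point. The function (6) is smooth and strongly convex, but no uniform bound on its Hessian is claimed. There is thus no conflict with [1, Theorem 2], where $h$ is chosen after $J$, or with the rates of finite-difference methods under a known Hessian bound. ▲

**Remark 2.** For Corollary 1(i) it suffices that the iterates of (3) depend continuously on $J\in\mathcal C_0:=\{J\in\mathcal C:J(0)=0\}$, with respect to locally uniform convergence. Indeed, $\mathcal C_0$ is compact, so $J\mapsto(J(x_0),\dots,J(x_{k-1}))$ is then a quotient map onto a compact set. The map $X_k$ is continuous on this set and extends to $\mathbb R^k$ by Tietze's theorem. The extension does not change any run on $\mathcal C_0$, and the hard objective lies in $\mathcal C_0$. ▲

Next, we allow a limited amount of branching and randomness. An *algorithm with $B$ decisions* is a family of $2^B$ algorithms satisfying Assumption 1, such that every run coincides with the run of one member. The member may depend on $J$ and on chance in any way. This covers programs built from continuous operations that use at most $B$ comparisons and random bits in total.

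**Theorem 2.** Theorem 1 and Corollary 1, without the statements on $\hat x$, hold for algorithms with $B$ decisions and $m$ evaluations if the condition $m\le N$ is replaced by $2^Bm\le N$. One objective defeats all possible runs. In particular, polynomially many evaluations can guarantee a fixed accuracy $\eta<1$ on $\mathcal C$ with positive probability only if $B=\Omega(n)$. ▲

*Proof.* Run the $2^B$ members one after the other. This is a single algorithm with $2^Bm$ evaluations, and it satisfies Assumption 1. □

For periodic schemes the failure can be permanent. We use the conditions under which one period of (1) approximates a gradient step, cf. [2].

**Assumption 2.** In (1), the maps $g_k$ are of class $C^2$ and $g_{k+m}=g_k$. With $b_k:=\sum_{j<k}g_j$,
$$b_m\equiv0,\qquad \sum_{k<m}g_k'\,b_k^\top\equiv-I.$$
▲

The coordinate-wise rule with the maps (2) satisfies this assumption with $m=4n$.

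**Theorem 3.** Let Assumption 2 hold.

(i) If $m\le N(n,\varepsilon)$, then for every sufficiently small $h$ there is an objective (6), depending on $h$, with $1\le|a|\le4$ for which the run from $x_0=0$ is $m$-periodic.

(ii) For every $n\ge2$ and every period $m$, there is an objective $J$, independent of $h$, with the following properties. It is the maximum of two strongly convex quadratics. For every sufficiently small $h$, (1) has an $m$-periodic orbit. As $h\to0$, these orbits converge to a point that does not minimize $J$. ▲

The proof is given in Appendix A.4. The last theorem shows what becomes possible with more evaluations or with decisions.

**Theorem 4.** Let $0<\varepsilon\le1/8$ and $0<\eta\le1/2$.

(i) There are at most $1+n\,3^{1+128n\varepsilon^2}$ fixed evaluation points whose values determine a point $\hat x$ with $|\hat x-a|\le1/2$, for every objective (6).

(ii) On $\mathcal C$, expected error at most $\eta$ can be reached with $\mathcal O(n^2/\eta^2)$ evaluations, $\mathcal O(n\eta^{-2}\log(1/\eta))$ random bits and no other decisions.

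(iii) On $\mathcal C$, error at most $\eta$ can be reached deterministically with $\mathcal O(n\eta^{-2}\log(n/\eta))$ evaluations and comparisons.

(iv) In (1) and (2), draw $u,u'$ as independent standard Gaussian vectors for each block. Let $\sqrt h=c_0\eta n^{-3/2}$, where $c_0>0$ is a small absolute constant. Then for every $J\in\mathcal C$ there is $k=\mathcal O(n^3/\eta^3)$ with $\mathbb E J(x_k)-J^*\le\eta$. ▲

The proof, in Appendix A.5, adapts known techniques: finite differences at random points [19], pairwise independent sampling [20], lexicographic differentiation [21], and Gaussian smoothing [7]. Random directions in Lie bracket schemes appear in [5].

**Remark 3.** By (i), the exponent $n\varepsilon^2$ in Corollary 1(ii) has the right order when $\varepsilon\le1/8$ and $n\varepsilon^2\ge\log n$. By (ii) and Theorem 2, an algorithm without comparisons needs $\Theta(n)$ random bits to be polynomial at fixed accuracy. By (iv), random switching in (1) is exponentially more efficient on $\mathcal C$ than every deterministic rule with continuous maps. ▲

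## 4 EXAMPLES

We illustrate the results by two analytical examples. Theorem 3 does not assert that its orbits attract. The first example shows that the original rule fails on an open set of initial points.

**Example 1.** Let $J(x)=\max_i|x^i|$, $0<t<\pi/4$ and $\sqrt h\le t/2$. Apply the coordinate-wise rule with the maps (2), starting in the cube $[-\pi/4,-t]^n$.

Consider the block for coordinate $l$. Let $y_0,\dots,y_3$ be its measured values and $M=\max_{i\ne l}|x^i|$. At all four evaluation points, $x^l$ is shifted by some $o\in[0,2\sqrt h]$, and $J$ equals $\max\{M,|x^l|-o\}$. The shift is largest at the third point. Hence $y_1,y_3\in[y_2,y_0]$ and $y_2\ge M$. The net shift is
$$\sqrt h\,(\sin y_0-\sin y_2+\cos y_1-\cos y_3).$$
On $[0,\pi/4]$ we have $|\cos y_1-\cos y_3|\le\sin y_0-\sin y_2$, so the net shift lies in $[0,y_0-M]$. Each block therefore maps the cube into itself, and $J(x_k)\ge t$ for all $k$, however small $h$ is.

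**Example 2.** One may try to repair this with pseudo-random directions. If the generator has a seed of $B$ bits and the remaining operations are continuous, Theorem 2 applies. A perturbation of slope
$$\varepsilon=\sqrt{18\ln(2^{B+1}m)/(n-1)}$$
prevents any improvement on (6) during $m$ evaluations, for all seeds at once, provided $\varepsilon<1/3$. For polynomial $m$ and $B=o(n)$, this slope tends to zero as $n\to\infty$.

## 5 CONCLUSION

Deterministic algorithms with continuous maps need exponentially many function values on Lipschitz convex problems in the worst case. No choice of switching rule, generating functions or continuous filters avoids this. At fixed accuracy, a linear number of random bits, or a nearly linear number of comparisons, restores polynomial complexity.

Two questions remain open. One is whether $\mathcal O(n)$ comparisons suffice at fixed accuracy. The other is whether a similar bound holds in continuous time, where the objective is measured along a whole curve and our argument does not apply.

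## A APPENDIX

### A.1 Proof of Lemma 1

We parametrize the values by a simplex and apply Brouwer's theorem.

*1) Parametrization.* Choose $R>0$ with $\gamma(\{|p|\ge R\})<1/m$. Put $M_0=0$ and, recursively,
$$M_k=R\big(1+\max\{|z_k|:\ c\in Q,\ |y_j|\le M_j\text{ for }j<k\}\big).$$
The maxima exist by continuity. For $w$ in the simplex $\Delta=\{w\in\mathbb R^m:w_k\ge0,\ \sum_kw_k=1\}$, set
$$y_k(w)=M_k\Big(1-\frac{2w_k}{\max_lw_l}\Big).$$
Then $y_0=0$ and $|y_k|\le M_k$. All data are now continuous functions of $(w,c)$, and $M_k\ge R(1+|z_k|)$ for $k\ge1$.

*2) A covering.* The sets $A_k=\{(w,c)\in\Delta\times Q:\gamma(C_k)\ge1/m\}$ have three properties.

(a) They cover $\Delta\times Q$. Each $p$ lies in $C_k$ for any $k$ that maximizes $\langle p,z_k\rangle-y_k$. So the $m$ cells cover $\mathbb R^n$, and one of them has measure at least $1/m$.

(b) They are closed. Take a convergent sequence of parameters. A point $p$ that lies in $C_k$ for infinitely many terms also lies in $C_k$ at the limit, since the inequalities (4) are not strict. By the reverse Fatou lemma, $\gamma(C_k)$ is upper semicontinuous.

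(c) On $A_k$ we have $w_k>0$. Suppose $k\ge1$ and $w_k=0$, so that $y_k=M_k$. For $p\in C_k$, the inequality with $l=0$ gives $\langle p,z_k\rangle\ge M_k$, hence $|p|\ge R$. Suppose $w_0=0$. Then the largest entry of $w$ has an index $l\ge1$, and $y_l=-M_l$. Every $p\in C_0$ satisfies $\langle p,z_l\rangle\le-M_l$, hence $|p|\ge R$. In both cases the cell has measure less than $1/m$.

*3) The fixed point.* Let $d_k(w,c)=\min\{1,\operatorname{dist}((w,c),A_k)\}$, with $d_k=1$ if $A_k$ is empty. Write $d=(d_0,\dots,d_{m-1})$ and $D=\sum_kd_k$. The continuous map
$$(w,c)\mapsto\Big(\frac{w+d}{1+D},\ \Phi(c,y(w))\Big)$$
sends $\Delta\times Q$ into itself, so it has a fixed point. There, $\Phi(c,y)=c$ and $w_kD=d_k$ for all $k$.

By (a), the fixed point lies in some $A_k$. For this $k$ we have $d_k=0$, and $w_k>0$ by (c). Thus $D=0$. By (b), the fixed point lies in every $A_k$, which is (5). □

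### A.2 Proof of Lemma 2

We use two published facts. First, for the standard Gaussian measure $\gamma_1$ and every Borel set $A$,
$$\int \exp\big(\operatorname{dist}(p,A)^2/4\big)\,d\gamma_1(p)\le1/\gamma_1(A),$$
see [17]. Scaling and Markov's inequality give
$$\gamma(\{p:\operatorname{dist}(p,A)\ge t\})\le e^{-(n-1)t^2/4}/\gamma(A).\tag{7}$$
Second, the median of the $\chi^2_n$ distribution exceeds $n-2/3$ [18]. Hence $\gamma(\{|p|\ge1\})>1/2$.

Put $\lambda=\varepsilon/3$ and $N=N(n,\varepsilon)$, so that $e^{-(n-1)\lambda^2/2}=1/(2N)$.

*1) All cells are close to the origin.* A closed convex set at distance at least $\lambda$ from the origin lies in a half-space of measure at most $e^{-(n-1)\lambda^2/2}<1/m$. Thus $\operatorname{dist}(0,C_k)<\lambda$ for all $k$. In particular, some $p\in C_0$ has $|p|<\lambda$. By (4), $y_k\ge\langle p,z_k\rangle\ge-\lambda|z_k|$, that is, $Y_k\ge0$.

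*2) All cells are close to a unit vector.* By (5) and (7), the points at distance at least $2\lambda$ from some cell have total measure at most
$$m^2e^{-(n-1)\lambda^2}=m^2/(4N^2)\le1/4.$$
The set $\{p:|p|\ge1,\ \langle p,c\rangle\le0\}$ has measure greater than $1/4$. It therefore contains a point $p$ with $\operatorname{dist}(p,C_k)<2\lambda$ for all $k$.

The unit vector $v=p/|p|$ lies on the segment from $0$ to $p$. Since the distance to a convex set is a convex function, $\operatorname{dist}(v,C_k)<2\lambda$ for all $k$.

*3) Interpolation.* If $z_k=z_l$, then $y_k=y_l$, because both cells are nonempty. We discard repeated data points, which does not change the cells. Each cell is convex with positive measure, so it is the closure of its interior. Choose an interior point $p_k\in C_k$ with $|p_k-v|<2\lambda$. Then the inequalities (4) are strict for $l\ne k$.

Let $s_k$ be a subgradient of $|\cdot|$ at $z_k$, and put $q_k=p_k+\lambda s_k$. We obtain $|q_k-v|<\varepsilon$ and
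$$Y_l>Y_k+\langle q_k,z_l-z_k\rangle\qquad(l\ne k).$$
Consequently,
$$r_0(x)=\max_k\{Y_k+\langle q_k,x-z_k\rangle\}-\langle v,x\rangle$$
is convex and $\varepsilon$-Lipschitz, takes the required values, and is affine near each $z_k$. Convolve $r_0$ with a smooth, even probability density of sufficiently small support. The result lies in $\mathcal R_\varepsilon$ and has the same values at the points $z_k$. □

### A.3 Proof of Corollary 1

(i) Let $\varepsilon=(1-\eta)/(1+\eta)$. Apply Theorem 1 with $S=0$ to the algorithm that divides each measured value by $1+\varepsilon$ before using it. The function $J_0=(\langle v,\cdot\rangle+r)/(1+\varepsilon)$ is convex and 1-Lipschitz. The run of the original algorithm on $J_0$ satisfies $J_0(x_k)\ge0=J_0(0)$, and
$$J_0(-v)\le\frac{-1+\varepsilon}{1+\varepsilon}=-\eta.$$
Put $J(x)=\max\{J_0(x),\ \tau|x+v|-\eta\}$, where $\tau\in(0,1]$ is so small that the second term is negative at all $x_k$, $k<m$. The run is unchanged. The function $J$ is radially unbounded and has the unique minimizer $-v$, with $J^*=-\eta$.

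(ii) Apply Theorem 1 with $S(x)=|x|^2/2$ and put $a=-v$. Then $J(x)=|x-a|^2/2+r(x)-1/2$ has the form (6), and $J(x_k)\ge0=J(0)$. With $\rho=|x_k-a|$, this gives
$$(\rho^2-1)/2\ge-\varepsilon|x_k|\ge-\varepsilon(\rho+1),$$
hence $\rho\ge1-2\varepsilon$. Next, $\langle v,\hat x\rangle\ge0$ implies $|\hat x+v|\ge1$. Finally, the minimizer satisfies $|x^*-a|=|\nabla r(x^*)|\le\varepsilon$. □

### A.4 Proof of Theorem 3

Write $\delta=\sqrt h$ and $\bar y=J(x_0)$. For locally Lipschitz $J$ and $k\le m$, we have $J(x_k)-\bar y=\mathcal O(\delta)$ and $x_k=x_0+\delta b_k(\bar y)+\mathcal O(\delta^2)$. Expanding $g_k$ at $\bar y$, and using $\sum_{k<m}g_k=\sum_{k<m}g_k'=0$, yields
$$x_m-x_0=\delta\sum_{k<m}g_k'(\bar y)\,J\big(x_0+\delta b_k(\bar y)\big)+\mathcal O(\delta^3).\tag{8}$$
The remainder is uniform if $J$ and its Lipschitz constant are locally bounded uniformly. For quadratic $J$, the right-hand side equals $-h\nabla J(x_0)+\mathcal O(\delta^3)$.

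(i) Let $Q=\{c:|c|\le3\}$, $S_c(x)=|x|^2/2-\langle c,x\rangle$ and $\theta(c)=\min\{1,3-|c|\}$. By (8), for small $h$ the run on $S_c$ satisfies $\langle x_m,c\rangle>0$ whenever $|c|=3$.

Given $(c,y)$, run one period and answer the query $z_k$ with
$$S_c(z_k)+\theta(c)\big(y_k+\varepsilon|z_k|/3\big).$$
Let $z_m$ be the end point, and let $\Phi(c,y)$ be the projection of $c-z_m$ onto $Q$. Lemma 1 gives $(c,y)$ with $y_0=0$, (5) and $\Phi(c,y)=c$.

Suppose $|c|=3$. Then $\theta(c)=0$, so the run is the one on $S_c$. The equation $\Phi(c,y)=c$ makes $z_m$ a nonpositive multiple of $c$, a contradiction. Hence $|c|<3$ and $z_m=0$.

Take $v$ and $r$ from Lemma 2, with $\langle v,c\rangle\le0$. The answers given are the values of $J=S_c+\theta(c)(\langle v,\cdot\rangle+r)$. So $x_m=x_0$, and the run is $m$-periodic. This $J$ has the form (6) with $a=c-\theta(c)v$, and $|a|\le4$. If $\theta(c)=1$, then $|a|^2\ge|c|^2+1$. Otherwise $|c|>2$, and $|a|>1$.

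(ii) Consider the vector-valued measure that puts weight $g_k'(0)$ at $b_k(0)$, $k<m$, where weights at coinciding points are added. It is nonzero by Assumption 2. Let $b$ be a vertex of the convex hull of its support, with weight $d\ne0$.

The vectors $\nu$ with $\langle\nu,b\rangle>\langle\nu,\tilde b\rangle$ for all other support points $\tilde b$ form a nonempty open cone. Since $n\ge2$, this cone contains a unit vector $\nu$ that is neither parallel nor orthogonal to $d$. For small $\tau>0$, the number $t_0=\tau-\langle\nu,b\rangle$ satisfies $t_0+\langle\nu,\tilde b\rangle<0$ for all these $\tilde b$, and $t_0+\langle\nu,b_k(0)\rangle\ne0$ for all $k$. With $\Lambda>0$ to be chosen, define
$$S(x)=\tfrac\Lambda2|x|^2+\tau\langle d,x\rangle,\qquad J(x)=S(x)+\langle\nu,x\rangle_+.$$
The origin is not a minimizer, because $\partial J(0)=\tau d+[0,1]\nu$ does not contain $0$.

Start at $x_0=\xi+\delta t\nu$ with $\xi\perp\nu$. By (8), $(x_m-x_0)/\delta^2=V(\xi,t)+\mathcal O(\delta)$ locally uniformly, where
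$$V(\xi,t)=-\Lambda\xi-\tau d+\sum_{k<m}g_k'(S(\xi))\,\big(t+\langle\nu,b_k(S(\xi))\rangle\big)_+.$$
Near $(0,t_0)$ the map $V$ is of class $C^1$, and $V(0,t)=(t-t_0)d$. Its derivative at $(0,t_0)$ is
$$(\xi,t)\mapsto-\Lambda\xi+L\xi+td,$$
with a linear map $L$ that does not depend on $\Lambda$. Since $\langle d,\nu\rangle\ne0$, this derivative is invertible for large $\Lambda$. Fix such a $\Lambda$.

By Brouwer's theorem, a regular zero persists under uniformly small continuous perturbations. So for small $h$ there are $(\xi_h,t_h)\to(0,t_0)$ with $x_m=x_0$. These periodic orbits converge to the origin. □

### A.5 Proof of Theorem 4

(i) Split the coordinates into at most $L=\lfloor(8\varepsilon)^{-2}\rfloor$ groups of size at most $s=\lceil n/L\rceil\le1+128n\varepsilon^2$. In the unit sphere of each group, choose a 1-net with at most $3^s$ points. Every vector $q$ supported on the group then has $\langle q,u\rangle\ge|q|/2$ for some net point $u$.

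Evaluate $J$ at $0$ and at all net points. Since
$$J(u)-J(0)-\tfrac12=-\langle a,u\rangle+r(u)-r(0),$$
each $\langle a,u\rangle$ is known up to an error $\varepsilon$. Any $\hat x$ consistent with these estimates differs from $a$ by at most $4\varepsilon$ on each group. Hence $|\hat x-a|\le4\varepsilon\sqrt L\le1/2$.

The remaining parts use that, for $J\in\mathcal C$ and $P\in\partial J(x+\zeta)$,
$$\langle P,x-x^*\rangle\ge J(x)-J^*-2|\zeta|.\tag{9}$$
For (ii) and (iii) it suffices to construct, at each $x$ in the unit ball, a vector $G$ with
$$\langle\mathbb EG,x-x^*\rangle\ge J(x)-J^*-\eta/2,\qquad\mathbb E|G|^2\le5.\tag{10}$$
Indeed, perform $T=\lceil20/\eta^2\rceil$ steps $x\mapsto x-\sigma G$ with $\sigma=\eta/10$, each followed by projection onto the unit ball. Summing the changes of $\mathbb E|x-x^*|^2$ bounds the expected error at the average iterate by $\eta/2+1/(2\sigma T)+5\sigma/2\le\eta$.

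(ii) Let $K$ be the least power of two with $K\ge1600/\eta^2$, and let $\delta=\eta/(8K\sqrt n)$. Let $Z\in\mathbb Z^n$ have independent coordinates, each the difference of two independent uniform numbers in $\{1,\dots,K\}$. Their law is $\pi(j)=(K-|j|)_+/K^2$.

Let $H_i$ be the difference quotient of $J$ at $x+\delta Z$ in direction $e_i$ with increment $\delta$, taken forward if $Z_i\le0$ and backward otherwise. Fix subgradients $P(Z)\in\partial J(x+\delta Z)$.

Condition on all coordinates except $Z_i$, and write $P_i(j)$ for the $i$-th component of $P$ at $Z_i=j$. By convexity, the quotient over the edge $(j,j+1)$ lies in $[P_i(j),P_i(j+1)]$. This edge is used with probability at most $3\mu(j)$, where $\mu(j)=\min\{\pi(j),\pi(j+1)\}$. Moreover, $|\mu(j)-\mu(j-1)|\le K^{-2}$ and $\sum_{|j|<K}1/\pi(j)\le2K^3$. Summation by parts and the Cauchy–Schwarz inequality give, conditionally,
$$\mathbb E|H_i-P_i|\le3\sum_j\mu(j)\big(P_i(j+1)-P_i(j)\big)\le\frac3{K^2}\sum_{|j|<K}|P_i(j)|\le\frac5{\sqrt K}\big(\mathbb EP_i^2\big)^{1/2}.$$
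By Jensen's inequality, the final bound also holds without conditioning. Squaring and summing over $i$ yields $|\mathbb EH-\mathbb EP|\le5/\sqrt K\le\eta/8$.

Let $G$ be the mean of $n$ pairwise independent copies of $H$. The first part of (10) follows from (9), $|\delta Z|\le\eta/8$ and $|x-x^*|\le2$. Since $|H|^2\le n$, we also have $\mathbb E|G|^2\le|\mathbb EH|^2+1\le5$.

To generate the copies, identify the $2n\log_2K$ bits that determine $Z$ with an element of the field of order $K^{2n}$. Use the seeds $U+t_jU'$, where $t_1,\dots,t_n$ are distinct field elements and $U,U'$ are independent and uniform. Each step then takes $4n\log_2K$ random bits and $n(n+1)$ evaluations. For fixed bits, all operations are continuous.

(iii) Let $K$ be the least power of two with $K\ge48\sqrt n/\eta$. Put $\delta_1=\eta/(16K)$, $\delta_{i+1}=\delta_i/K^2$ and $w_0=x$. For $i=1,\dots,n$, the quotients
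$$s(j)=\big[J(w_{i-1}+(j+1)\delta_ie_i)-J(w_{i-1}+j\delta_ie_i)\big]/\delta_i,\qquad0\le j\le K,$$
are nondecreasing and lie in $[-1,1]$. Bisect the index range, always keeping the half with the smaller increase of $s$. With $\mathcal O(\log K)$ evaluations and comparisons, this finds $j\in\{1,\dots,K\}$ with $s(j)-s(j-1)\le2/K$. Set $w_i=w_{i-1}+j\delta_ie_i$ and $G_i=s(j)$.

Let $P\in\partial J(w_n)$. Its component $P_i$ lies between the backward and forward quotients at $w_n$ with increment $\delta_i$. Since $|w_n-w_i|\le2\delta_i/K$, these differ from $s(j-1)$ and $s(j)$ by at most $4/K$. Hence $|G-P|\le6\sqrt n/K\le\eta/8$. Also $|w_n-x|\le2K\delta_1=\eta/8$, so (9) gives (10).

(iv) All constants in this part are absolute. Let $\delta=\sqrt h$ and $\rho^2=|u|^2+|u'|^2$. The maps (2) and all their derivatives are bounded by $\rho$.

Consider a block from $x$ to $x^+$, and abbreviate $\alpha=\alpha(J(x))$ and $\beta=\beta(J(x))$. Given $x$, these are independent standard Gaussian vectors. Up to errors $\mathcal O(\delta^2\rho^2)$, the three intermediate points are $x+\delta\alpha$, $x+\delta(\alpha+\beta)$ and $x+\delta\beta$. Write $F(\zeta)=J(x+\delta\zeta)-J(x)$. Since $\alpha'=\beta$ and $\beta'=-\alpha$, a Taylor expansion of the maps gives
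$$x^+-x=\delta\big[-\alpha F(\alpha)-\beta F(\alpha+\beta)+\alpha F(\beta)\big]+\mathcal O(\delta^3\rho^3).$$
The Lipschitz bounds also give $|x^+-x|\le4\delta^2\rho^2$. The third term in the bracket has mean zero. Gaussian integration by parts in the other two yields
$$\mathbb E[x^+-x]=-\delta^2\,\mathbb E\big[\nabla J(x+\delta\alpha)+\nabla J(x+\delta(\alpha+\beta))\big]+\mathcal O(\delta^3n^{3/2}).$$

Let $D_t=\mathbb E|x_{4t}-x^*|^2$ and $E_t=\mathbb EJ(x_{4t})-J^*$. If $D_t\le1$, then (9) and a small choice of $c_0$ give
$$D_{t+1}\le D_t-4\delta^2E_t+\mathcal O(\delta^3n^{3/2}+\delta^4n^2)\le D_t-4\delta^2E_t+2\delta^2\eta.$$
We have $D_0\le1$, and $D_t$ decreases by at least $2\delta^2\eta$ as long as $E_t>\eta$. Thus $E_t\le\eta$ for some $t\le1/(2\delta^2\eta)=\mathcal O(n^3/\eta^3)$. □
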